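# THE OPTIMAL BARRIER PARAMETER OF A KULLBACK–LEIBLER AMBIGUITY SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the set of distributions on $T$ scenarios that lie within Kullback–Leibler divergence $d>0$ of a strictly positive nominal distribution. Interior-point methods handle this set through a self-concordant barrier, and the available bounds on the barrier parameter are of order $T$. We determine the best possible parameter up to an additive constant. Let $\kappa$ be the smallest integer such that the $\kappa$ least likely scenarios have total nominal probability at least $1-e^{-d}$. Then the optimal parameter lies between $\min\{\kappa,T-1\}$ and $\kappa+3$. The same bounds hold for quantum relative entropy balls around a positive definite state. The upper bound rests on a new inequality for real-rooted polynomials, which places an entropy ball inside the dual hyperbolicity cone of an elementary symmetric polynomial. A closed-form barrier with parameter $7\kappa/3$ is also given, and is applied to robust mean-variance portfolio selection without short sales.

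**Key words.** statistical ambiguity, Kullback–Leibler divergence, self-concordant barriers, hyperbolic polynomials, robust portfolios

**AMS subject classifications.** 90C25, 90C47, 90C51, 26C10, 94A17

## 1. Introduction

A common way of protecting a decision against errors in a probabilistic model is to optimize against all distributions in a divergence ball around the model; see [2, 16]. Calafiore [6] applied this idea to portfolio selection, using the Kullback–Leibler (KL) ball $\mathcal K(\eta,d)$ of radius $d$ around a distribution $\eta$ on $T$ return scenarios. His complexity analysis relies on the function

$$-\log\bigl(d-\mathrm{KL}(\pi,\eta)\bigr)-\sum_{k=1}^T\log\pi_k, \tag{1.1}$$

which, by a criterion of den Hertog et al. [8], is a self-concordant barrier for the ball with parameter $T+1$. Path-following methods with a barrier of parameter $\nu$ need $O(\sqrt\nu)$ Newton steps per digit of accuracy [20]. The resulting guarantee therefore deteriorates as scenarios are added, whatever the level of ambiguity.

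Subsequent work has left this order unchanged. The universal and entropic barriers have parameter at most the dimension [5, 7, 17], here $T-1$. The analogue of (1.1) for the von Neumann entropy is treated in [11]. Fawzi and Saunderson [10] proved that the natural barrier for the epigraph of the relative entropy is optimal, with parameter $2T+1$, in both the classical and the quantum case. In their setting, however, the radius and the nominal distribution are variables, whereas in [6] they are data. For specific nonpolyhedral sets the optimal parameter is seldom known. Lower bounds for $\ell_p$ balls and cones are given in [4, 14, 21], and the three-dimensional power cone was settled only recently [26].

The purpose of this paper is to find how the optimal parameter $\nu^*(\eta,d)$ of the ball depends on $\eta$ and $d$. To our knowledge this question has not been considered before. The answer is essentially the number of scenarios to which an admissible distribution can assign probability zero. Specifically, for $\eta>0$ and $d>0$, let $\kappa$ be the smallest integer such that the $\kappa$ least likely scenarios have total probability at least $1-e^{-d}$. We prove that

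$$\min\{\kappa,T-1\}\le\nu^*(\eta,d)\le\kappa+3. \tag{1.2}$$

For uniform $\eta$ one has $\kappa=\lceil T(1-e^{-d})\rceil$. In particular, the optimal parameter stays bounded as $T$ grows when the radius is of order $1/T$, as it is under empirical likelihood calibration [9].

The lower bound comes from the corners of the ball. What requires work is to show that the curved part of the boundary adds at most three, in any dimension. To this end we insert between the ball and the simplex a section of the dual of a *derivative relaxation* of the orthant. These cones were studied in [3, 24, 25], and their barriers are due to Güler [13]. The inclusion that we need appears to be new. It implies that any average of the zeros of a real-rooted polynomial, with weights of entropy at least $\log(j+2)$, lies between the extreme zeros of the $j$th derivative. It thus bounds these zeros from the inside, while the barrier technique of [1, 22] bounds them from the outside.

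The paper proceeds as follows. Section 2 collects definitions and two lemmas. Section 3 gives the lower bound and a closed-form barrier that is optimal within a constant factor. Section 4 proves (1.2), and section 5 extends it to density matrices. Section 6 returns to the portfolio problem, section 7 presents examples, and section 8 concludes. The longer proofs are in the appendices.

**1.1. Notation.** Inequalities between vectors are entrywise, $\mathbf 1$ is the vector of ones, and $\mathbf e_i$ is the $i$th basis vector. We write $E_j(y)$ for the $j$th elementary symmetric polynomial, with $E_0=1$ and $E_j=0$ for $j<0$. The vector $y$ with its $k$th entry removed is $y_{-k}$. The relative interior of a convex set $Q$ is $Q^\circ$, and $D^jF(x)[h]$ is the $j$th derivative of $t\mapsto F(x+th)$ at $t=0$. Finally, with $0\log0=0$,

$$\psi(t)\doteq t\log t-t+1,\qquad \Psi(z)\doteq\sum_k\psi(z_k).$$

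## 2. Preliminaries

Throughout, $T\ge2$, $d>0$, and $\eta$ is a probability vector ordered so that $0<\eta_1\le\dots\le\eta_T$. With $\Pi$ the probability simplex, let

$$\mathrm{KL}(\pi,\eta)\doteq\sum_{k=1}^T\pi_k\log\frac{\pi_k}{\eta_k},\qquad \mathcal K=\mathcal K(\eta,d)\doteq\{\pi\in\Pi:\ \mathrm{KL}(\pi,\eta)\le d\}.$$

Then $\mathcal K^\circ=\{\pi\in\Pi:\pi>0,\ \mathrm{KL}(\pi,\eta)<d\}$. Define

$$\kappa\doteq\min\{k:\ \eta_1+\dots+\eta_k\ge1-e^{-d}\}. \tag{2.1}$$

Among distributions that vanish on a set of nominal probability $p<1$, the least divergence is $-\log(1-p)$. Hence $\kappa-1$ is the largest number of scenarios that can be deleted at a cost strictly below $d$.

The dependence on $\eta$ is removed by the linear change of variables

$$z_k(\pi)\doteq\frac{e^{-d}\pi_k}{\max\{\eta_k,\eta_\kappa\}},\qquad k=1,\dots,T. \tag{2.2}$$

**Lemma 2.1.** *If $\pi\in\mathcal K^\circ$, then $\Psi(z(\pi))<\kappa$.*

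*Proof.* Let $c_k\doteq\min\{1,\eta_k/\eta_\kappa\}$ and $\zeta_k\doteq e^{-d}\pi_k/\eta_k$, so that $z_k=c_k\zeta_k$. Since $\psi$ is convex and nonnegative with $\psi(0)=1$,

$$\psi(z_k)\le1-c_k+c_k\psi(\zeta_k)\le1-c_k+\frac{\eta_k}{\eta_\kappa}\psi(\zeta_k).$$

It remains to sum over $k$ and use

$$\sum_k(1-c_k)=\kappa-\frac{\eta_1+\dots+\eta_\kappa}{\eta_\kappa}, \tag{2.3}$$

$$\sum_k\eta_k\psi(\zeta_k)=1-e^{-d}-e^{-d}\bigl(d-\mathrm{KL}(\pi,\eta)\bigr)<\eta_1+\dots+\eta_\kappa.\qquad\square$$

**2.1. Self-concordant barriers.** A *$\nu$-barrier* for a closed convex set $Q$ is a convex $C^3$ function $F$ on $Q^\circ$ that tends to $+\infty$ at the relative boundary and satisfies

$$|D^3F(x)[h]|\le2\|h\|_x^3,\qquad |DF(x)[h]|\le\sqrt\nu\,\|h\|_x,\qquad\text{where }\|h\|_x^2\doteq D^2F(x)[h], \tag{2.4}$$

for all $x\in Q^\circ$ and all $h$ parallel to the affine hull of $Q$. We denote by $\nu^*(\eta,d)$ the infimum of those $\nu$ for which $\mathcal K$ has a $\nu$-barrier. The following facts are standard; see [19, Chapter 4] and [20, Chapter 2].

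- **(P1)** Composition with an affine map whose image meets $Q^\circ$ does not increase the parameter. Parameters add when barriers are added.
- **(P2)** If $\|h\|_x<1$, then $x\pm h\in Q^\circ$.
- **(P3)** For $x,x+h\in Q^\circ$ one has $DF(x)[h]\le\nu$ and $DF(x+h)[h]-DF(x)[h]\ge\|h\|_x^2/(1+\|h\|_x)$.
- **(P4)** Let $F$ be a $\nu$-barrier for a pointed closed convex cone with nonempty interior, and let $F(ty)=F(y)-\nu\log t$ for $t>0$. Then $\sup_y\{-z^\top y-F(y)\}$ is a $\nu$-barrier for the dual cone.

The next lemma is a version of the compatibility argument of [20, section 5.1] and [8]. It shows that the orthant barrier in (1.1) may be replaced by a barrier for any set between $\mathcal K$ and $\Pi$.

**Lemma 2.2.** *Let $G$ be a $\nu$-barrier for a closed convex set $Q$ with $\mathcal K\subseteq Q\subseteq\Pi$, and let $\omega\ge1$. Then $F(\pi)\doteq G(\pi)-\omega\log(d-\mathrm{KL}(\pi,\eta))$ is a $(\nu+\omega)$-barrier for $\mathcal K$.*

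*Proof.* Write $\vartheta=\mathrm{KL}(\cdot,\eta)$, $s=d-\vartheta(\pi)$, and

$$a=\sqrt\omega\,|D\vartheta[h]|/s,\qquad b^2=\omega D^2\vartheta[h]/s,\qquad c^2=D^2G[h],\qquad b,c\ge0.$$

By (P2), $|h_k|\le c\pi_k$ for every $k$. Since $D^2\vartheta[h]=\sum_kh_k^2/\pi_k$ and $D^3\vartheta[h]=-\sum_kh_k^3/\pi_k^2$, it follows that

$$|D^3\vartheta[h]|\le3c\,D^2\vartheta[h]. \tag{2.5}$$

Now $D^2F[h]=a^2+b^2+c^2$, which we normalize to one. Then

$$|D^3F[h]|\le2a^3+3ab^2+3b^2c+2c^3=(a+c)\bigl(3-(a+c)^2\bigr)\le2,$$

and $|DF[h]|\le\sqrt\omega\,a+\sqrt\nu\,c\le\sqrt{\nu+\omega}$. Finally, both terms of $F$ are bounded below, and at each relative boundary point of $\mathcal K$ at least one of them diverges. $\square$

## 3. Finding the order of the optimal parameter

A polytope with a simple face of codimension $k$ has no barrier with parameter below $k$ [20, Proposition 2.3.6]. Applying this idea to $\mathcal K$ takes some care, because $t\log t$ has infinite slope at zero. Where a probability vanishes, the KL constraint is therefore absent from the tangent cone. It reappears after a rescaling by different factors in different directions, which gives the following bound; see Appendix A for the proof.

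**Proposition 3.1.** *Every $\nu$-barrier for $\mathcal K(\eta,d)$ has $\nu\ge\min\{\kappa,T-1\}$.*

**3.1. A reweighted logarithmic barrier.** A small change to (1.1) attains this bound within a constant factor. We *increase* the weight of the first logarithm and add a linear term:

$$\phi(\pi)\doteq-\kappa\log\bigl(d-\mathrm{KL}(\pi,\eta)\bigr)+\sum_{k=1}^T\bigl(z_k(\pi)-\log\pi_k\bigr). \tag{3.1}$$

For uniform $\eta$ the linear term is constant on $\Pi$, so that only the weight is new.

**Proposition 3.2.** *The function $\phi$ is a $\frac73\kappa$-barrier for $\mathcal K(\eta,d)$.*

*Proof.* The sum in (3.1) is a barrier for $\Pi$ with some finite parameter. By Lemma 2.2, only the second inequality in (2.4) needs to be checked. With $\vartheta$ and $s$ as above,

$$D\phi[h]=\kappa\frac{D\vartheta[h]}s+\sum_k(z_k-1)\frac{h_k}{\pi_k},\qquad D^2\phi[h]=\kappa\frac{(D\vartheta[h])^2}{s^2}+\sum_k\Bigl(1+\frac{\kappa\pi_k}s\Bigr)\frac{h_k^2}{\pi_k^2}.$$

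We have $s\le d$ and $de^{-d}\le1-e^{-d}\le\kappa\eta_\kappa$, whence $\kappa\pi_k/s\ge z_k$. The Cauchy–Schwarz inequality gives

$$(D\phi[h])^2\le\Bigl(\kappa+\sum_k\frac{(z_k-1)^2}{1+z_k}\Bigr)D^2\phi[h].$$

As in the usual proof of Pinsker's inequality, Taylor's formula and Jensen's inequality yield

$$\psi(t)=(t-1)^2\int_0^1\frac{(1-\tau)\,d\tau}{1+\tau(t-1)}\ge\frac{3(t-1)^2}{2(t+2)}\ge\frac34\,\frac{(t-1)^2}{1+t}.$$

The parameter is thus at most $\kappa+\frac43\Psi(z)$, and Lemma 2.1 applies. $\square$

The Hessian of $\phi$ is diagonal plus rank one, as is that of (1.1), so a Newton step has the same cost. Section 7 shows that the weight cannot be dropped.

## 4. Determining the parameter up to an additive constant

To remove the factor $7/3$ we use a barrier of a different kind. For $2\le m\le T$, let

$$\Gamma_m\doteq\{y\in\mathbb R^T:\ E_1(y)>0,\dots,E_m(y)>0\}.$$

This is the hyperbolicity cone of $E_m$. It is open and convex and contains the positive orthant [12, 24]. The identity $E_1^2-2E_2=\|y\|^2$ shows that $\mathbf 1^\top y\ge\|y\|$ on $\Gamma_m$. Its closure is therefore pointed, and $\mathbf 1$ is interior to the dual cone

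$$\Gamma_m^*\doteq\{z:\ z^\top y\ge0\ \text{ for all }y\in\Gamma_m\}\subseteq\mathbb R^T_+.$$

By Güler's theorem [13], $-\log E_m$ is an $m$-barrier for the closure of $\Gamma_m$. By (P4),

$$G_m(z)\doteq\sup_{y\in\Gamma_m}\{\log E_m(y)-z^\top y\}$$

is an $m$-barrier for $\Gamma_m^*$. The following result, proved in Appendices B and C, is the main technical contribution of the paper.

**Proposition 4.1.** *Let $2\le m\le T$. If $z\ge0$ and $\Psi(z)\le m-2$, then $z\in\Gamma_m^*$.*

*Remark 1 (sharpness).* The bound $m-2$ cannot be replaced by $m-1.7$. For $m=3$ and $T>3$, the vector $y=(-1,c,\dots,c)$ with $c=3/(T-3)$ lies in the closure of $\Gamma_3$. Hence $z=(z_1,1,\dots,1)\notin\Gamma_3^*$ whenever $z_1>3(T-1)/(T-3)$. This threshold tends to $3$ as $T\to\infty$, and $\psi(3)<1.3$.

**Theorem 4.2.** *For every $T\ge2$, every probability vector $\eta>0$, and every $d>0$,*

$$\min\{\kappa,T-1\}\le\nu^*(\eta,d)\le\kappa+3.$$

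*If $\kappa+2\le T$, a $(\kappa+3)$-barrier for $\mathcal K(\eta,d)$ is*

$$G_{\kappa+2}(z(\pi))-\log\bigl(d-\mathrm{KL}(\pi,\eta)\bigr). \tag{4.1}$$

*Proof.* The lower bound is Proposition 3.1. If $\kappa+2>T$, then (1.1) has parameter $T+1\le\kappa+2$.

Otherwise, let $m=\kappa+2$. By Proposition 4.1, the open set $\{z>0:\Psi(z)<\kappa\}$ lies in the interior of $\Gamma_m^*$. By Lemma 2.1, this set contains $z(\mathcal K^\circ)$. Thus

$$Q\doteq\{\pi:\ \mathbf 1^\top\pi=1,\ z(\pi)\in\Gamma_m^*\}$$

satisfies $\mathcal K\subseteq Q\subseteq\Pi$, and $G_m(z(\pi))$ is an $m$-barrier for $Q$ by (P1). Lemma 2.2 with $\omega=1$ completes the proof. $\square$

**4.1. A consequence for zeros of derivatives.** Proposition 4.1 can also be read as a statement about polynomials.

**Corollary 4.3.** *Let $P(x)=\prod_{k=1}^T(x-w_k)$ with real $w_k$, and let $0\le j\le T-2$. If $\pi\in\Pi$ and $-\sum_k\pi_k\log\pi_k\ge\log(j+2)$, then $\pi^\top w$ lies between the smallest and the largest zero of $P^{(j)}$.*

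*Proof.* We have $P^{(i)}(x)=i!\,E_{T-i}(x\mathbf 1-w)$. If $x$ exceeds the largest zero of $P^{(j)}$, then $x\mathbf 1-w\in\Gamma_{T-j}$ by Rolle's theorem. The entropy condition gives $\Psi((j+2)\pi)\le T-j-2$, so $\pi^\top(x\mathbf 1-w)\ge0$ by Proposition 4.1. For the smallest zero, replace $w$ by $-w$. $\square$

In the setting of [6], let $w_k$ be the return of a portfolio in scenario $k$ and let $\eta$ be uniform. Then the whole range of expected returns at ambiguity level $d=\log(T/(j+2))$ lies between the extreme zeros of $P^{(j)}$.

## 5. The quantum relative entropy ball

Let $\sigma$ be a positive definite $T\times T$ Hermitian matrix of unit trace, with eigenvalues $\eta_1\le\dots\le\eta_T$. Consider

$$\mathcal K(\sigma,d)\doteq\{\rho\succeq0:\ \operatorname{tr}\rho=1,\ \vartheta(\rho)\le d\},\qquad\vartheta(\rho)\doteq\operatorname{tr}\rho(\log\rho-\log\sigma).$$

This set has dimension $T^2-1$, and $\rho$ need not commute with $\sigma$. Nevertheless, the answer is unchanged.

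**Theorem 5.1.** *For $d>0$ and $\kappa$ as in (2.1), the optimal barrier parameter of $\mathcal K(\sigma,d)$ lies between $\min\{\kappa,T-1\}$ and $\kappa+3$.*

*Proof.* Take $\sigma$ diagonal. Restriction to diagonal $\rho$ gives the lower bound. For the upper bound we extend the three ingredients of Theorem 4.2.

*The compatibility inequality.* Suppose that $G$ is a barrier whose domain consists of positive definite matrices, and let $c^2=D^2G(\rho)[H]$. By (P2), $-c\rho\preceq H\preceq c\rho$. Hence $H_t\doteq(\rho+tI)^{-1/2}H(\rho+tI)^{-1/2}$ has operator norm at most $c$ for $t\ge0$. As in [10, 11], we use the integral formulas

$$D^2\vartheta[H]=\int_0^\infty\operatorname{tr}H_t^2\,dt,\qquad D^3\vartheta[H]=-2\int_0^\infty\operatorname{tr}H_t^3\,dt.$$

They give (2.5), so Lemma 2.2 remains valid. If $\kappa+2>T$, the choice $G=-\log\det$ finishes the proof. Assume henceforth that $m\doteq\kappa+2\le T$.

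*The cone.* Let $\lambda(Y)$ denote the eigenvalues of a Hermitian matrix $Y$. The polynomial $E_m(\lambda(Y))$ is hyperbolic of degree $m$, with cone $\{Y:\lambda(Y)\in\Gamma_m\}$ [24, 25]. By [13] and (P4), the dual cone has an $m$-barrier, and it consists of positive semidefinite matrices.

For Hermitian $Z,Y$ we have $\operatorname{tr}ZY=\lambda(Z)^\top W\lambda(Y)$ for some doubly stochastic $W$. Moreover $W\Gamma_m\subseteq\Gamma_m$, by symmetry, convexity, and Birkhoff's theorem. Proposition 4.1 therefore places $\{Z\succ0:\operatorname{tr}\psi(Z)<\kappa\}$ in the interior of the dual cone.

*The change of variables.* Let $A$ be diagonal with entries $\min\{1,\sqrt{\eta_\kappa/\eta_k}\}$, and set

$$Z\doteq e^{-d}A\rho A/\eta_\kappa,\qquad C\doteq A\sigma A/\eta_\kappa=\operatorname{diag}(c_k),$$

with $c_k$ as in Lemma 2.1. The function $\Delta(X,Y)\doteq\operatorname{tr}(X\log X-X\log Y-X+Y)$ is nonnegative and does not increase under trace-preserving completely positive maps [18]. Apply this to the map $X\mapsto AXA\oplus A'XA'$, where $A'=(I-A^2)^{1/2}$, and discard the second block. For $\rho\succ0$ with $\operatorname{tr}\rho=1$ and $\vartheta(\rho)<d$, we obtain

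$$\Delta(Z,C)\le\frac{\Delta(e^{-d}\rho,\sigma)}{\eta_\kappa}=\frac{1-e^{-d}-e^{-d}(d-\vartheta(\rho))}{\eta_\kappa}<\frac{\eta_1+\dots+\eta_\kappa}{\eta_\kappa}.$$

Since $\log C\preceq0$, equation (2.3) now gives

$$\operatorname{tr}\psi(Z)=\Delta(Z,C)+\operatorname{tr}(Z\log C)+\operatorname{tr}(I-C)<\kappa.$$

The proof of Theorem 4.2 applies with $Z$ in place of $z(\pi)$. $\square$

## 6. Computing worst-case optimal portfolios

Evaluating (4.1) requires solving an auxiliary convex problem, so for computation we use (3.1). Let $r(1),\dots,r(T)\in\mathbb R^n$ be return scenarios, with mean $\hat r(\pi)$ and covariance matrix $\Sigma(\pi)$ under $\pi$. For $\gamma\ge0$, the variance-based risk of [6] is

$$\Upsilon(x,\pi)\doteq x^\top\Sigma(\pi)x-\gamma\hat r(\pi)^\top x,\qquad\Upsilon_{\rm wc}(x)\doteq\max_{\pi\in\mathcal K}\Upsilon(x,\pi).$$

Let $\mathcal X\doteq\{x\ge0:\mathbf 1^\top x=1\}$ be the set of portfolios without short sales.

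**Proposition 6.1.** *Assume that $|r_i(k)|\le1$ for all $i,k$. For $0<\epsilon<1$, a portfolio $x\in\mathcal X$ with $\Upsilon_{\rm wc}(x)\le\min_{\mathcal X}\Upsilon_{\rm wc}+\epsilon$ can be computed in*

$$O\Bigl(\sqrt{\kappa+n}\ \log\frac{n(2+\gamma)}{\epsilon\,\eta_1\min\{1,d\}}\Bigr)$$

*Newton steps. Each step takes a number of arithmetic operations and logarithm evaluations that is linear in $T$ and polynomial in $n$.*

The proof is in Appendix D. With the parameter bound $T+1$ of (1.1), the same method gives $\sqrt{T+n}$ in place of $\sqrt{\kappa+n}$.

## 7. Examples

*Uniform nominal distribution.* Here $\kappa=\lceil T(1-e^{-d})\rceil$, so $\nu^*/T\to1-e^{-d}$ for fixed $d$. For $T=10^4$ and $d=0.01$ we obtain $100\le\nu^*\le103$. The closed-form barrier has parameter at most $234$, while the best general bound is $9999$.

For $d=c/T$ we have $\kappa\le\lceil c\rceil$ for every $T$. The Dow Jones example of [6] has $T=138$ and $d=10^{-3}\log138$, which gives $\kappa=1$. In that example (1.1) and (3.1) differ by a constant, so the barrier used there has parameter at most $7/3$, although the standard bound is $139$.

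*The weight is necessary.* Let $\eta$ be uniform and $d=T^{-1/2}\log T$, so that $\kappa\sim\sqrt T\log T$. Along the line $\pi(t)=(1-t)\eta+t\mathbf e_1$, at $t=T^{-1/2}$, the divergence and its first two derivatives are asymptotic to $d/2$, $\frac12\log T$, and $\sqrt T$, respectively. The first two derivatives of $-\sum_k\log\pi_k(t)$ are asymptotic to $T$ and $2T$. Those of (1.1) are consequently asymptotic to $T$ and $3T$. The parameter of (1.1) is thus at least $(\frac13-o(1))T$, whereas that of (3.1) is $O(\sqrt T\log T)$.

*Exponential forgetting.* Suppose that $\eta_k$ is proportional to $\lambda^{T-k}$, with $0<\lambda<1$. Then $\eta_1+\dots+\eta_k\le\lambda^{T-k}$, so

$$\kappa\ge T-\frac{\log(1-e^{-d})}{\log\lambda}.$$

For fixed $\lambda$ and $d$, every barrier has parameter $T-O(1)$. Discounting old scenarios makes them cheap to delete, and no essential improvement on (1.1) is then possible.

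## 8. Conclusions

Up to an additive constant, the optimal barrier parameter of a KL ball counts the scenarios that can be deleted within the ambiguity budget. The same count, applied to eigenvalues, governs the quantum ball. A reweighting of the usual logarithmic barrier achieves the correct order in the classical case at no extra cost per step.

We have not determined the exact value of $\nu^*(\eta,d)$ within the interval (1.2). Our lower bound concerns barrier parameters and does not limit the running time of other algorithms. It would be useful to find a closed-form barrier with parameter $\kappa+O(1)$.

## Appendix A. Proof of Proposition 3.1

We first adapt the corner argument of [20, Proposition 2.3.6] to sets that resemble an orthant only in the limit.

**Lemma A.1.** *Let $F$ be a $\nu$-barrier for $Q$, and let $A_\epsilon$, $\epsilon>0$, be affine maps from $\mathbb R^k$ into the affine hull of $Q$. Suppose that the following hold for each fixed $X$ and all sufficiently small $\epsilon$: $A_\epsilon(X)\in Q^\circ$ if $X>0$, and $A_\epsilon(X)\notin Q$ if some $X_i<0$. Then $\nu\ge k$.*

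*Proof.* Fix $0<\delta<1$ and $L>0$. For small $\epsilon$, the domain of the $\nu$-barrier $\tilde F=F\circ A_\epsilon$ contains $\delta\mathbf 1$, $\mathbf 1$, and all $\mathbf 1+2L\mathbf e_i$, but none of the points $\mathbf 1-(1+\delta)\mathbf e_i$. By (P2), $\|\mathbf e_i\|_{\mathbf 1}\ge1/(1+\delta)$. By (P3),

$$\partial_i\tilde F(\mathbf 1+L\mathbf e_i)\le\frac\nu L,\qquad\partial_i\tilde F(\mathbf 1+L\mathbf e_i)-\partial_i\tilde F(\mathbf 1)\ge\frac L{(1+\delta)(1+\delta+L)}.$$

One more application of (P3) gives

$$\nu\ge D\tilde F(\mathbf 1)[\delta\mathbf 1-\mathbf 1]\ge(1-\delta)\,k\Bigl(\frac L{(1+\delta)(1+\delta+L)}-\frac\nu L\Bigr).$$

Let $\delta\to0$ and $L\to\infty$. $\square$

Set $k=\min\{\kappa,T-1\}$, and let $\eta^{(j)}$ be $\eta$ conditioned on $\{j+1,\dots,T\}$. Then $\mathrm{KL}(\eta^{(j)},\eta)=-\log(1-\eta_1-\dots-\eta_j)$, which is less than $d$ for $j<\kappa$.

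*Case 1: $\mathrm{KL}(\eta^{(k)},\eta)\le d$.* Define

$$A_\epsilon(X)=\eta^{(k)}+\epsilon\sum_{i\le k}X_i(\mathbf e_i-\mathbf e_T).$$

If some $X_i<0$, this vector has a negative entry. If $X>0$ and $\epsilon$ is small, it is positive, and its divergence is

$$\mathrm{KL}(\eta^{(k)},\eta)-\epsilon\log(1/\epsilon)\sum_iX_i+O(\epsilon)<d.$$

So Lemma A.1 applies.

*Case 2: $\mathrm{KL}(\eta^{(k)},\eta)>d$.* The open segment from $\eta^{(k-1)}$ to $\eta^{(k)}$ contains a point $\bar\pi$ of divergence $d$. Its entries vanish exactly for $i<k$. Along the segment the divergence is convex, and it is smooth near $\bar\pi$, so its slope at $\bar\pi$ is positive. Let $h$ be the multiple of $\eta^{(k)}-\eta^{(k-1)}$ along which this slope is one, and define

$$A_\epsilon(X)=\bar\pi+\epsilon\sum_{i<k}X_i(\mathbf e_i-\mathbf e_T)+\epsilon\log(1/\epsilon)\Bigl(\sum_{i<k}X_i-X_k\Bigr)h.$$

For $i<k$, the $i$th entry of this vector is $\epsilon X_i$. The other entries are positive for small $\epsilon$. If $X_1,\dots,X_{k-1}\ge0$, the first $k-1$ entries contribute $-\epsilon\log(1/\epsilon)\sum_{i<k}X_i+O(\epsilon)$ to the divergence. Expanding the contribution of the remaining entries to first order, we find

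$$\mathrm{KL}(A_\epsilon(X),\eta)=d-X_k\,\epsilon\log(1/\epsilon)+O(\epsilon).$$

Lemma A.1 applies again. $\square$

## Appendix B. Proof of Proposition 4.1

For $m=2$ the hypothesis forces $z=\mathbf 1$, so let $m\ge3$. We need an entropy bound for the normal vectors of $\Gamma_m$, which is proved in Appendix C.

**Lemma B.1.** *Let $3\le m\le T$, and let $y$ lie in the closure of $\Gamma_m$, with $E_1(y),\dots,E_{m-1}(y)>0$ and $E_m(y)=0$. Suppose that all the numbers $u_k\doteq E_{m-1}(y_{-k})/E_{m-1}(y)$ are positive. Then*

$$\sum_ku_k\log u_k\ge-1.$$

Suppose that $z\ge0$ and $z\notin\Gamma_m^*$. The segment from $\mathbf 1$ to $z$ meets the boundary of $\Gamma_m^*$ at a point $\bar z\ne z$. Thus $\bar z>0$, and $\Psi(\bar z)\le\Psi(z)$ by convexity. There is a nonzero $y$ in the closure of $\Gamma_m$ with $\bar z^\top y=0$. This $y$ has a negative entry. It does not belong to the open cone $\Gamma_m$, on which $\bar z^\top y$ is strictly positive.

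We claim that $E_j(y)>0$ for $1\le j\le m-1$. Otherwise, let $j$ be the first index with $E_j(y)=0$. Newton's inequality gives $E_{j-1}(y)E_{j+1}(y)\le0$, so $E_{j+1}(y)=0$ as well. When two consecutive coefficients of a real-rooted polynomial vanish, so do all coefficients of lower order. Hence all coefficients of $\prod_k(x+y_k)$ are nonnegative, which forces $y\ge0$, a contradiction. This proves the claim, and it follows that $E_m(y)=0$.

Near $y$ the cone $\Gamma_m$ is therefore given by $E_m>0$. The gradient of $E_m$ at $y$ is $E_{m-1}(y)u$, with $u$ as in Lemma B.1. It is nonzero, since

$$\sum_ku_k=S\doteq T-m+1.$$

The supporting hyperplane at $y$ is thus unique, and $\bar z=\lambda u$ for some $\lambda>0$. In particular $u>0$. By Lemma B.1,

$$\Psi(z)\ge\Psi(\lambda u)=T+S(\lambda\log\lambda-\lambda)+\lambda\sum_ku_k\log u_k\ge T+S(\lambda\log\lambda-\lambda)-\lambda.$$

The right side is smallest at $\lambda=e^{1/S}$, which yields

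$$\Psi(z)\ge T-Se^{1/S}=m-1-S(e^{1/S}-1). \tag{B.1}$$

Now append any number of ones to $z$. This does not change $\Psi(z)$. The longer vector is still outside the corresponding dual cone, because appending zeros to an element of $\Gamma_m$ gives an element of $\Gamma_m$ in the higher dimension. We may therefore let $S\to\infty$ in (B.1), obtaining $\Psi(z)\ge m-2$.

Consequently, every $z\ge0$ with $\Psi(z)<m-2$ belongs to $\Gamma_m^*$. The case of equality follows by moving $z$ toward $\mathbf 1$, since $\Gamma_m^*$ is closed. $\square$

## Appendix C. Proof of Lemma B.1

The argument compares consecutive coefficients of a real-rooted polynomial. Comparisons of a similar kind were used for a different entropy inequality by Hillion and Johnson [15]. Put

$$v_k\doteq\frac{E_{m-2}(y_{-k})}{E_{m-2}(y)},\qquad\theta\doteq\frac{E_{m-3}(y)}{E_{m-2}(y)}.$$

The identities $\sum_kE_j(y_{-k})=(T-j)E_j(y)$ and $\sum_ky_kE_{m-1}(y_{-k})=mE_m(y)$ give

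$$\sum_k(u_k-v_k)=-1,\qquad\sum_ky_ku_k=0.$$

It is therefore enough to prove, for each $k$, that

$$u_k\log u_k\ge u_k-v_k-\theta y_ku_k. \tag{C.1}$$

If $y_k=0$, then $u_k=v_k=1$ and (C.1) is an equality. Fix $k$ with $y_k\ne0$.

*Reduction to one polynomial.* Define

$$f(x)\doteq\Bigl[\prod_{i\ne k}\Bigl(1+y_i\frac d{dx}\Bigr)\Bigr]\frac{x^m}{m!}.$$

Each factor preserves real-rootedness (the Hermite–Poulain theorem), so $f$ has $m$ real zeros. Moreover,

$$f^{(l)}(0)=E_{m-l}(y_{-k}),\qquad f^{(l)}(0)+y_kf^{(l+1)}(0)=E_{m-l}(y). \tag{C.2}$$

For every $t\ge0$, the vector $y+t\mathbf e_k$ is in the closure of $\Gamma_m$. Thus $E_{j+1}(y)+tE_j(y_{-k})\ge0$ for $0\le j\le m-1$, and so $E_j(y_{-k})\ge0$. It follows that $f'$ has nonnegative coefficients. Since $f'(0)>0$, all zeros of $f'$ are negative. Also, $f(0)=-y_kf'(0)\ne0$ by (C.2).

Let $g(x)\doteq f(-y_kx)/f(0)$ and $g_l\doteq g^{(l)}(0)$. Then $g_0=g_1=1$, and

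$$g'(x)=\frac{f'(-y_kx)}{f'(0)}=\prod_{l=1}^{m-1}(1+\xi_lx),$$

where every $\xi_l$ has the sign of $-y_k$. In particular, $g_2=E_1(\xi)$, $g_3=2E_2(\xi)$, and $g_4=6E_3(\xi)$.

By (C.2), $g_l-g_{l+1}=(-y_k)^lE_{m-l}(y)/f(0)$. Hence

$$u_k=\frac1{1-g_2},\qquad v_k=\frac{g_2}{g_2-g_3},\qquad-\theta y_k=\frac{g_3-g_4}{g_2-g_3},$$

with nonzero denominators. Set $s\doteq1-g_2=1/u_k>0$. After division by $u_k$, inequality (C.1) becomes

$$R\doteq\frac{g_2^2-g_4}{g_2-g_3}\le-\log s. \tag{C.3}$$

*Case 1: $y_k<0$.* Here $\xi>0$. With $P_j\doteq\sum_l\xi_l^j$, we have $P_1=1-s$, so $0<s<1$. Since $m-1\ge2$, the ratio $q\doteq P_2/P_1^2$ lies in $(0,1)$. From $g_3=P_1^2-P_2$ and $g_4=P_1^3-3P_1P_2+2P_3$ we get

$$g_2-g_3=P_1\bigl(s(1-q)+q\bigr),\qquad g_2g_3-g_4=2(P_1P_2-P_3)\le2P_1^3q(1-q),$$

where the inequality uses $P_1P_3\ge P_2^2$. The Cauchy–Schwarz inequality gives $s/q+1/(1-q)\ge(1+\sqrt s)^2$. Therefore

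$$R=g_2+\frac{g_2g_3-g_4}{g_2-g_3}\le1-s+\frac{2(1-s)^2}{s/q+1/(1-q)}\le1-s+2(1-\sqrt s)^2.$$

With $t=1-\sqrt s$, the last expression equals $2t+t^2$, which is at most $-2\log(1-t)=-\log s$.

*Case 2: $y_k>0$.* Now $\xi<0$, so $g_2<0$, $g_3\ge0$, $g_4\le0$, and $s>1$. Write $R=-N/M$, where

$$N\doteq g_2^2-g_4\ge(s-1)^2,\qquad M\doteq g_3-g_2>0.$$

We show below that $sN\ge M^2$. Granting this, $R^2=N\cdot N/M^2\ge(s-1)^2/s$, and hence

$$R\le-\bigl(\sqrt s-1/\sqrt s\bigr)\le-\log s,$$

as required.

Since $f(0)<0$ and $f'>0$ on $[0,\infty)$, the polynomial $f$ has exactly one positive zero, which is simple. Consequently

$$g(x)=(1+\alpha x)\prod_{l=1}^{m-1}(1-b_lx),\qquad\alpha>0,\quad b_l>0.$$

Put $B_j\doteq\sum_lb_l^j$. The condition $g_1=1$ says that $\alpha=1+B_1$. The second, third, and fourth power sums of $\alpha,-b_1,\dots,-b_{m-1}$ are

$$s=\alpha^2+B_2,\qquad s_3=\alpha^3-B_3,\qquad s_4=\alpha^4+B_4.$$

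Newton's identities give $g_3=1-3s+2s_3$ and $g_4=1-6s+3s^2+8s_3-6s_4$. Thus $M=2(s_3-s)$ and $N=4s-2s^2-8s_3+6s_4$, so that

$$\begin{aligned}\tfrac12(sN-M^2)&=3ss_4-s^3-2s_3^2\\&=\bigl(4\alpha^3B_3-3\alpha^2B_2^2-B_2^3\bigr)+\bigl(3B_2B_4-2B_3^2\bigr)+3\alpha^2B_4.\end{aligned}$$

The first bracket is nonnegative, because $\alpha B_3\ge B_1B_3\ge B_2^2$ and $\alpha^2\ge B_2$. The second is nonnegative, because $B_2B_4\ge B_3^2$. This establishes (C.3), and with it the lemma. $\square$

## Appendix D. Proof of Proposition 6.1

We use the standard two-phase path-following bound [23, section 2.4]. Suppose that a compact convex set has a $\nu$-barrier and lies, within its affine hull, between balls of radii $R_1\le R_2$ centered at a given point. Then a linear function can be optimized over the set, to within a fraction $\delta$ of its range, in $O(\sqrt\nu\log(2\nu R_2/(R_1\delta)))$ Newton steps.

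Let $\beta=\epsilon/2$, and define

$$\Upsilon_\beta(x,\pi)\doteq\Upsilon(x,\pi)+\beta\|x\|^2,\qquad V(\pi)\doteq\min_{x\in\mathcal X}\Upsilon_\beta(x,\pi),\qquad\Sigma_\beta\doteq\Sigma(\pi)+\beta I.$$

Consider maximizing $\ell-t$ over $(\pi,g,\ell,t)$, with $g\in\mathbb R^n$, subject to

$$\pi\in\mathcal K,\qquad t\le3,\qquad-4-\gamma\le\ell\le2g_i-\gamma\hat r_i(\pi)\quad(i=1,\dots,n),$$

$$\begin{bmatrix}\sum_k\pi_kr(k)r(k)^\top+\beta I&\hat r(\pi)&g\\\hat r(\pi)^\top&1&0\\g^\top&0&t\end{bmatrix}\succeq0. \tag{D.1}$$

By Schur complements, (D.1) means $t\ge g^\top\Sigma_\beta^{-1}g$. For any feasible point and any $x\in\mathcal X$,

$$\Upsilon_\beta(x,\pi)\ge2g^\top x-g^\top\Sigma_\beta^{-1}g-\gamma\hat r(\pi)^\top x\ge\ell-t.$$

If $x$ minimizes $\Upsilon_\beta(\cdot,\pi)$ over $\mathcal X$, its optimality conditions show that equality holds for

$$g=\Sigma_\beta x,\qquad t=x^\top\Sigma_\beta x,\qquad\ell=\min_i\bigl(2g_i-\gamma\hat r_i(\pi)\bigr).$$

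These values are feasible, since the entries of $\Sigma_\beta$ have modulus at most $2$. Hence, for fixed $\pi$, the maximum of $\ell-t$ is $V(\pi)$.

Use $\phi$ for the constraint $\pi\in\mathcal K$, the log-determinant barrier for (D.1), and logarithms for the remaining constraints. The total parameter is at most $\frac73\kappa+2n+4$. The Hessian is diagonal plus a matrix of rank $O(n^2)$, given in factored form, which yields the stated cost per step.

Start from $(\pi,g,\ell,t)=(\eta,0,-2-\gamma,1)$. Since $\mathrm{KL}(\pi,\eta)\le\|\pi-\eta\|^2/\eta_1$ and $\Sigma_\beta\succeq\beta I$, we may take $R_1=\frac14\min\{\eta_1,\eta_1d,\beta\}$. Since $\|g\|^2\le3(n+1)$ on the feasible set, we may take $R_2=O(\sqrt n+\gamma)$. Set

$$\epsilon'\doteq\frac{\epsilon^3}{32n(2+\gamma)^2}.$$

Within the stated number of steps we obtain $\pi\in\mathcal K$ with $V(\pi)\ge\max_{\mathcal K}V-\epsilon'$. Within the same bound, a convex quadratic program over $\mathcal X$ then gives $x$ with $\Upsilon_\beta(x,\pi)\le V(\pi)+\epsilon'$.

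The function $\Upsilon_\beta$ is convex in $x$ and concave in $\pi$, so it has a saddle point $(x^*,\pi^*)$ on $\mathcal X\times\mathcal K$. We have $\Upsilon_\beta(x^*,\pi)\le\max_{\mathcal K}V\le V(\pi)+\epsilon'$. Thus both $x$ and $x^*$ are $\epsilon'$-minimizers of $\Upsilon_\beta(\cdot,\pi)$, and strong convexity gives $\|x-x^*\|\le2\sqrt{\epsilon'/\beta}$.

Finally, $\Upsilon_{\rm wc}$ has Lipschitz constant $(2+\gamma)\sqrt n$ on $\mathcal X$, and $\Upsilon_{\rm wc}(x^*)\le\min_{\mathcal X}\Upsilon_{\rm wc}+\beta$. Therefore

$$\Upsilon_{\rm wc}(x)\le\min_{\mathcal X}\Upsilon_{\rm wc}+\beta+2(2+\gamma)\sqrt{n\epsilon'/\beta}=\min_{\mathcal X}\Upsilon_{\rm wc}+\epsilon.\qquad\square$$

## REFERENCES

[1] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[2] A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, and G. Rennen, *Robust solutions of optimization problems affected by uncertain probabilities*, Management Sci., 59 (2013), pp. 341–357.

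[3] P. Brändén, *Hyperbolicity cones of elementary symmetric polynomials are spectrahedral*, Optim. Lett., 8 (2014), pp. 1773–1782.

[4] S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li, *An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time*, in Proceedings of STOC, 2018, pp. 1130–1137.

[5] S. Bubeck and R. Eldan, *The entropic barrier: Exponential families, log-concave geometry, and self-concordance*, Math. Oper. Res., 44 (2019), pp. 264–276.

[6] G. C. Calafiore, *Ambiguous risk measures and optimal robust portfolios*, SIAM J. Optim., 18 (2007), pp. 853–877.

[7] S. Chewi, *The entropic barrier is $n$-self-concordant*, arXiv:2112.10947, 2021.

[8] D. den Hertog, F. Jarre, C. Roos, and T. Terlaky, *A sufficient condition for self-concordance, with application to some classes of structured convex programming problems*, Math. Programming, 69 (1995), pp. 75–88.

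[9] J. C. Duchi, P. W. Glynn, and H. Namkoong, *Statistics of robust optimization: A generalized empirical likelihood approach*, Math. Oper. Res., 46 (2021), pp. 946–969.

[10] H. Fawzi and J. Saunderson, *Optimal self-concordant barriers for quantum relative entropies*, SIAM J. Optim., 33 (2023), pp. 2858–2884.

[11] L. Faybusovich and T. Tsuchiya, *Matrix monotonicity and self-concordance: How to handle quantum entropy in optimization problems*, Optim. Lett., 11 (2017), pp. 1513–1526.

[12] L. Gårding, *An inequality for hyperbolic polynomials*, J. Math. Mech., 8 (1959), pp. 957–965.

[13] O. Güler, *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res., 22 (1997), pp. 350–377.

[14] R. Hildebrand, *A lower bound on the barrier parameter of barriers for convex cones*, Math. Program., 142 (2013), pp. 311–329.

[15] E. Hillion and O. Johnson, *A proof of the Shepp–Olkin entropy concavity conjecture*, Bernoulli, 23 (2017), pp. 3638–3649.

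[16] D. Kuhn, S. Shafiee, and W. Wiesemann, *Distributionally robust optimization*, arXiv:2411.02549, 2024.

[17] Y. T. Lee and M.-C. Yue, *Universal barrier is $n$-self-concordant*, Math. Oper. Res., 46 (2021), pp. 1129–1148.

[18] G. Lindblad, *Completely positive maps and entropy inequalities*, Comm. Math. Phys., 40 (1975), pp. 147–151.

[19] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[20] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[21] V. Pirau and R. Hildebrand, *Improving the lower bound on the barrier parameter*, arXiv:2612.13010, 2026.

[22] M. Ravichandran, *Principal submatrices, restricted invertibility, and a quantitative Gauss–Lucas theorem*, Int. Math. Res. Not., 2020.

[23] J. Renegar, *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM, Philadelphia, 2001.

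[24] J. Renegar, *Hyperbolic programs, and their derivative relaxations*, Found. Comput. Math., 6 (2006), pp. 59–79.

[25] J. Saunderson and P. A. Parrilo, *Polynomial-sized semidefinite representations of derivative relaxations of spectrahedral cones*, Math. Program., 153 (2015), pp. 309–331.

[26] R.-J. Zhang, W. Fu, and Y.-H. Dai, *The optimal barrier parameter of the three-dimensional power cone*, arXiv:2611.06404, 2026.
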